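# A Short Proof of Weak Convergence for Two Bregman Projection Methods with a Weakly Sequentially Continuous Gradient, and a Counterexample Without It

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jolaoso, Aphane and Khan stated weak convergence theorems for two Bregman projection methods for variational inequalities in Hilbert spaces. The operator is pseudomonotone, Lipschitz and weakly sequentially continuous, and the Bregman function $f$ is strongly convex and uniformly Fréchet differentiable. We give one short, self-contained proof for both methods. It raises the stepsize constant from $\sqrt2-1$ to $1/2$ and needs the hypotheses on the operator only on the feasible set. Under the original assumptions, the iterates are bounded and all their weak cluster points are solutions. They converge weakly if $\nabla f$ is also weakly sequentially continuous. This condition is missing from the original statements, but it is equivalent to an Opial-type inequality used in the original proof. It cannot be omitted: without it, both theorems fail even for a constant operator.

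**Keywords:** Bregman distance; Popov's method; pseudomonotone operator; variational inequality; weak convergence; Opial property

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $A:H\to H$ is an operator. The associated variational inequality problem is to

$$\text{find } z\in C \text{ such that } \langle Az,v-z\rangle\ge0\quad\text{for all } v\in C. \tag{1}$$

We write $\mathrm{Sol}$ for its solution set.

Korpelevich's extragradient method [1] uses two projections onto $C$ and two values of $A$ per iteration. Popov [2] saved one value of $A$, and Censor, Gibali and Reich [3] replaced $C$ by a half-space in one of the projections. Malitsky and Semenov [4] combined the two ideas. Bregman versions for monotone operators were studied in [5–7].

Jolaoso, Aphane and Khan [8] treated pseudomonotone, $L$-Lipschitz, weakly sequentially continuous operators, with a Bregman distance generated by a $\sigma$-strongly convex function $f$. Their Theorem 1 asserts weak convergence for a fixed stepsize $\lambda<(\sqrt2-1)\sigma/L$. Their Theorem 2 asserts it for a self-adaptive stepsize with parameter $\alpha<(\sqrt2-1)\sigma$.

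These statements need a correction. Their proof relies on an Opial-type inequality [8, Lemma 1], which holds exactly when $\nabla f$ is weakly sequentially continuous (Proposition 1 below). That condition is not among the hypotheses, and **as printed, both theorems are false** (Theorem 3 below). We prove them for every $f$ that satisfies the inequality, in the larger ranges $\lambda<\sigma/(2L)$ and $\alpha<\sigma/2$. Everything except uniqueness of the weak cluster point is proved under the printed hypotheses alone.

The proof has three steps, which compare with earlier arguments as follows.

1. *Descent.* The proof in [8], and the finite-dimensional proof of [5] as recently presented by Orabona [9], split a cross term by Young's inequality and balance three coefficients. We instead evaluate one inequality at two points. The inequality and the resulting bound on the cross term are of the kind used by Nemirovski [10]. Here the bound is read off from the inequality, so no separate stability estimate for projections is needed. In the Euclidean case, the constant $1/2$ and the energy we use are known; see [11,12].

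2. *Weak cluster points.* This is the main simplification. The usual argument, found in Vuong [13], in [14, Lemma 8.1] and in [8], perturbs a test point by vectors $\epsilon_kAb_{N_k}/\|Ab_{N_k}\|^2$. It requires auxiliary sequences, a case distinction, weak lower semicontinuity of the norm, pseudomonotonicity at points that may lie outside $C$, and finally Minty's lemma. We replace all of this by one fixed test point on a segment in $C$. The use of a segment goes back to Minty [15].

3. *Uniqueness.* We subtract two energies. This is the familiar Bregman form of Opial's argument [16,17].

Section 2 fixes the notation. Section 3 contains the algorithms and the convergence proof. Section 4, which that proof does not use, explains why the condition on $\nabla f$ is needed. Section 5 concludes.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

**Definition 1.** On the set $C$, the operator $A$ is

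(i) *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$;

(ii) *$L$-Lipschitz*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for $x,y\in C$;

(iii) *weakly sequentially continuous* if $x_n\in C$ and $x_n\rightharpoonup x$ imply $Ax_n\rightharpoonup Ax$.

**Definition 2.** The *Bregman distance* of a differentiable convex function $f:H\to\mathbb R$ is
$$\Delta_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
The function $f$ is *$\sigma$-strongly convex*, where $\sigma>0$, if
$$\Delta_f(y,x)\ge\frac\sigma2\|y-x\|^2\quad\text{for all }x,y\in H. \tag{2}$$
It is *uniformly Fréchet differentiable on bounded sets* if $\Delta_f(x+h,x)/\|h\|\to0$ as $h\to0$, uniformly for $x$ in any bounded set.

Expanding the definition gives the three-point identity
$$\langle\nabla f(x)-\nabla f(y),w-y\rangle=\Delta_f(w,y)+\Delta_f(y,x)-\Delta_f(w,x). \tag{3}$$

Let $f$ be strongly convex, with Fenchel conjugate $f^*$, so that $\nabla f^*=(\nabla f)^{-1}$. For a nonempty closed convex set $K$, the *Bregman projection* $\Pi_K(x)$ is the unique minimizer of $\Delta_f(\cdot,x)$ on $K$. Thus $\Pi_K(\nabla f^*(\xi))$ minimizes $f-\langle\xi,\cdot\rangle$ on $K$, and the first-order optimality condition reads
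$$y=\Pi_K(\nabla f^*(\xi))\iff y\in K\ \text{ and }\ \langle\xi-\nabla f(y),w-y\rangle\le0\ \text{ for all }w\in K. \tag{4}$$

We include the proof of one standard fact.

**Lemma 1.** *If a convex function $f$ is uniformly Fréchet differentiable on bounded sets, then $\nabla f$ is uniformly continuous, and hence bounded, on every ball.*

**Proof.** Given a ball $B$ and $\varepsilon>0$, choose $\delta>0$ such that $\Delta_f(x+h,x)\le\varepsilon\|h\|$ for $x\in B$ and $\|h\|\le2\delta$. If $x\in B$, $\|y-x\|\le\delta$ and $\|h\|=\delta$, then (3) gives
$$\langle\nabla f(y)-\nabla f(x),h\rangle\le\Delta_f(y+h,x)\le2\varepsilon\delta .$$
Hence $\|\nabla f(y)-\nabla f(x)\|\le2\varepsilon$. $\square$

## 3. Main Results

**Assumption 1.**

- (A1) $C$ is nonempty, closed and convex.
- (A2) On $C$, the operator $A$ is pseudomonotone, $L$-Lipschitz and weakly sequentially continuous.
- (A3) $\mathrm{Sol}\ne\emptyset$.
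- (A4) $f:H\to\mathbb R$ is $\sigma$-strongly convex and uniformly Fréchet differentiable on bounded sets.

These conditions follow from Assumption 1 of [8]. There too $f$ must be finite, since $\nabla f$ is evaluated at an arbitrary starting point. We list the additional condition separately:

- (W) $x_n\rightharpoonup x$ implies $\nabla f(x_n)\rightharpoonup\nabla f(x)$.

Under (A4), it holds automatically if $H$ is finite-dimensional or $f$ is quadratic.

Both methods have the following form. Given $a_0,b_0\in H$ and positive stepsizes $\lambda_n$, put $T_0=C$ and, for $n\ge0$,
$$
\begin{aligned}
a_{n+1}&=\Pi_{T_n}\big(\nabla f^*(\nabla f(a_n)-\lambda_nAb_n)\big),\\
b_{n+1}&=\Pi_C\big(\nabla f^*(\nabla f(a_{n+1})-\lambda_{n+1}Ab_n)\big),
\end{aligned}\tag{5}
$$
where, for $n\ge1$,
$$T_n=\{w\in H:\langle\nabla f(a_n)-\lambda_nAb_{n-1}-\nabla f(b_n),w-b_n\rangle\le0\}.$$
By (4), $b_n\in C\subseteq T_n$ for $n\ge1$. We leave out the stopping test of [8], as the theorems concern infinite sequences.

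### 3.1. The Method with Fixed Stepsize

**Algorithm BPMFS.** Choose $\lambda>0$ and run (5) with $\lambda_n=\lambda$ for all $n$.

**Theorem 1.** *Let Assumption 1 hold, let $0<\lambda<\sigma/(2L)$, and let $\{a_n\}$ and $\{b_n\}$ be generated by Algorithm BPMFS.*

*(i) Both sequences are bounded, $a_n-b_n\to0$, and all their weak cluster points lie in $\mathrm{Sol}$.*

*(ii) If (W) holds, both sequences converge weakly to the same point of $\mathrm{Sol}$.*

**Proof.** Put $d_n=\|b_n-b_{n-1}\|$. We use only the following property of the stepsizes: for some $\theta\in(0,1/2)$,
$$\inf_n\lambda_n>0\quad\text{and}\quad\lambda_n\|Ab_n-Ab_{n-1}\|\le\theta\sigma d_n\ \text{ for all large }n. \tag{6}$$
Here it holds with $\theta=\lambda L/\sigma$. From now on $n$ is large.

*Step 1: descent.* Let $w\in T_n$. By (4), and because $a_{n+1}\in T_n$,
$$\langle\nabla f(a_n)-\nabla f(a_{n+1}),w-a_{n+1}\rangle\le\lambda_n\langle Ab_n,w-a_{n+1}\rangle, \tag{7}$$
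$$\langle\nabla f(a_n)-\nabla f(b_n),a_{n+1}-b_n\rangle\le\lambda_n\langle Ab_{n-1},a_{n+1}-b_n\rangle .$$
Add these inequalities and apply (3) to both left-hand sides. With $e_n=\lambda_n\langle Ab_{n-1}-Ab_n,a_{n+1}-b_n\rangle$, the result is
$$\Delta_f(w,a_{n+1})+\Delta_f(a_{n+1},b_n)+\Delta_f(b_n,a_n)\le\Delta_f(w,a_n)+\lambda_n\langle Ab_n,w-b_n\rangle+e_n. \tag{8}$$

First take $w=b_n$. By (2) and (6),
$$\sigma\|a_{n+1}-b_n\|^2\le e_n\le\theta\sigma d_n\|a_{n+1}-b_n\|,$$
and therefore
$$\|a_{n+1}-b_n\|\le\theta d_n,\qquad e_n\le\sigma\theta^2d_n^2. \tag{9}$$

Next take $w=z\in\mathrm{Sol}$, so that $\langle Ab_n,z-b_n\rangle\le0$ by pseudomonotonicity. Set $E_n(z)=\Delta_f(z,a_n)+\Delta_f(a_n,b_{n-1})\ge0$. By (2) and the inequality $\|x\|^2+\|y\|^2\ge\frac12\|x+y\|^2$,
$$E_n(z)-E_{n+1}(z)\ \ge\ \Delta_f(b_n,a_n)+\Delta_f(a_n,b_{n-1})-e_n\ \ge\ \sigma\Big(\frac14-\theta^2\Big)d_n^2. \tag{10}$$
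Thus $E_n(z)$ converges and $d_n\to0$. By (9), $a_{n+1}-b_n\to0$, and so $a_n-b_n\to0$ and $a_{n+1}-a_n\to0$. Since $E_n(z)\ge\frac\sigma2\|z-a_n\|^2$, the sequences $\{a_n\}$, $\{b_n\}$ and $\{Ab_n\}$ are bounded.

*Step 2: weak cluster points are solutions.* For fixed $w=v\in C$, the left side of (7) tends to $0$ by Lemma 1. Since $\inf\lambda_n>0$ and $a_{n+1}-b_n\to0$, we obtain
$$\liminf_{n\to\infty}\langle Ab_n,v-b_n\rangle\ge0\quad\text{for all }v\in C. \tag{11}$$
Let $b_{n_k}\rightharpoonup p$, so that $p\in C$. Suppose that $\langle Ap,v-p\rangle<0$ for some $v\in C$. By continuity, there is $t\in(0,1)$ such that $u=p+t(v-p)\in C$ satisfies $\langle Au,v-p\rangle<0$. As $u=v-(1-t)(v-p)$ and $Ab_{n_k}\rightharpoonup Ap$, (11) gives
$$\liminf_{k\to\infty}\langle Ab_{n_k},u-b_{n_k}\rangle\ge-(1-t)\langle Ap,v-p\rangle>0 .$$
By pseudomonotonicity, $\langle Au,u-b_{n_k}\rangle\ge0$ for large $k$. In the limit, $t\langle Au,v-p\rangle\ge0$, a contradiction. This proves (i).

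*Step 3: uniqueness.* Let $p$ and $q$ be weak cluster points of $\{a_n\}$. Both lie in $\mathrm{Sol}$, so
$$E_n(p)-E_n(q)=f(p)-f(q)-\langle\nabla f(a_n),p-q\rangle$$
converges. Computing the limit along the two subsequences by means of (W) gives $\langle\nabla f(p)-\nabla f(q),p-q\rangle=0$. By (2), $p=q$. A bounded sequence with a single weak cluster point converges weakly, and (ii) follows. $\square$

**Remark 1.** If the solution is unique, (i) gives weak convergence without (W). Suppose, more strongly, that $A$ is $\gamma$-strongly pseudomonotone on $C$, so that $\langle Ab_n,z-b_n\rangle\le-\gamma\|b_n-z\|^2$ for $z\in\mathrm{Sol}$. Keeping this term adds $\lambda_n\gamma\|b_n-z\|^2$ to the right side of (10). Hence $a_n\to z$ and $b_n\to z$, again without (W). This recovers [8, Remark 4].

### 3.2. The Method with Self-Adaptive Stepsize

**Algorithm BPMSAS.** Choose $\alpha>0$ and $\lambda_0=\lambda_1>0$. Run (5) with, for $n\ge1$,
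$$
\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\ \dfrac{\alpha\|b_n-b_{n-1}\|}{\|Ab_n-Ab_{n-1}\|}\Big\}&\text{if }Ab_n\ne Ab_{n-1},\\[2mm] \lambda_n&\text{otherwise.}\end{cases}
$$

**Remark 2.** This is the algorithm that the proof in [8] analyzes. We have corrected three evident misprints in its displayed form: the missing factor $\alpha$, the sign "$=$" for "$\ne$", and $Ab_n$ for $Ab_{n-1}$ in $T_n$.

**Theorem 2.** *Let Assumption 1 hold and let $0<\alpha<\sigma/2$. Then the sequences generated by Algorithm BPMSAS satisfy conclusion (i) of Theorem 1. If (W) holds, they converge weakly to the same point of $\mathrm{Sol}$.*

**Proof.** The stepsizes are nonincreasing and bounded below by $\min\{\lambda_2,\alpha/L\}>0$, so $\lambda_n/\lambda_{n+1}\to1$. By construction,
$$\lambda_n\|Ab_n-Ab_{n-1}\|\le\frac{\lambda_n}{\lambda_{n+1}}\,\alpha d_n .$$
Hence (6) holds for any $\theta\in(\alpha/\sigma,1/2)$, and the proof of Theorem 1 applies unchanged. $\square$

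## 4. A Counterexample

We first identify (W) with the property used in [8]. Lemma 1 of that paper asserts that
$$x_n\rightharpoonup p,\ \ q\ne p\quad\Longrightarrow\quad\limsup_{n\to\infty}\Delta_f(p,x_n)<\limsup_{n\to\infty}\Delta_f(q,x_n). \tag{12}$$
With the two arguments of $\Delta_f$ interchanged, this follows from (3) for every $f$ satisfying (A4); compare the Bregman–Opial inequality of [18]. In the order (12), which is the one the convergence proof needs, it restricts $f$.

**Proposition 1.** *Under (A4), property (12) is equivalent to (W).*

**Proof.** Let $x_n\rightharpoonup p$. By Lemma 1, the sequences $\nabla f(x_n)$ and $\Delta_f(p,x_n)$ are bounded. Along any subsequence on which $\nabla f(x_n)\rightharpoonup\xi$,
$$\Delta_f(q,x_n)-\Delta_f(p,x_n)\to f(q)-f(p)-\langle\xi,q-p\rangle .$$
If (W) holds, this applies to the whole sequence with $\xi=\nabla f(p)$. The limit is then $\Delta_f(q,p)>0$, which gives (12).

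Conversely, (12) applied to the subsequence shows that the limit is positive for every $q\ne p$. Thus $p$ minimizes $f-\langle\xi,\cdot\rangle$, and $\xi=\nabla f(p)$. Since $\xi$ was an arbitrary weak cluster point, (W) follows. $\square$

**Theorem 3.** *Let $\lambda>0$. There are a separable Hilbert space $H$, a nonempty bounded closed convex set $C$, a constant operator $A$, a strongly convex function $f:H\to\mathbb R$ with Lipschitz gradient, and a starting point $a_0=b_0\in C$, such that neither sequence generated by (5) with $\lambda_n=\lambda$ converges weakly.*

Such data satisfy all the hypotheses of [8]. A constant operator is monotone, weakly continuous and $L$-Lipschitz for every $L>0$, so the stepsize is admissible. A solution exists because $C$ is weakly compact. The function $f$ is Legendre, strongly coercive and uniformly Fréchet differentiable on all of $H$. For constant $A$ the self-adaptive stepsize never changes, so Theorem 3 refutes both theorems of [8] as printed.

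We first construct a Euclidean projected gradient sequence that does not converge strongly. Examples of this kind go back to Hundal [19]. For recent ones, including the use of a Gaussian curve, see [20,21]. We then choose $f$ so that an extra coordinate oscillates along this sequence.

**Proof.** *Step 1: points on a Gaussian curve.* In $L^2(\mathbb R)$, let $u_s(t)=(4/\pi)^{1/4}e^{-2(t-s)^2}$. Gaussian integration gives
$$\langle u_s,u_{s'}\rangle=e^{-(s-s')^2},\qquad\int_{\mathbb R}u_s(t)^2\cos t\,dt=e^{-1/16}\cos s. \tag{13}$$
For $k\ge1$, put
$$s_k=\sum_{1\le j<k}\frac1j,\qquad\rho_k=\exp\Big(-2\sum_{1\le j<k}\frac1{j^2}\Big),\qquad p_k=\rho_ku_{s_k},\qquad q_k=p_{k+1}-p_k .$$
Then $\|p_k\|\le1$, $0<\|q_k\|\le2$, and $\rho_k$ has a positive limit. For $m\ge k+1$ and $\tau=s_m-s_{k+1}$, (13) yields
$$\langle p_k,p_m\rangle=\exp\Big(\frac1{k^2}-\frac{2\tau}k\Big)\langle p_{k+1},p_m\rangle,$$
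where both inner products are positive. If $m=k+1$, then $\tau=0$. If $m\ge k+2$, then $\tau\ge1/(k+1)\ge1/(2k)$. Therefore
$$\gamma_k:=-\langle q_k,p_{k+1}\rangle>0,\qquad\langle q_k,p_m\rangle\ge0\quad(m\ge k+2). \tag{14}$$

*Step 2: a projected gradient sequence.* Choose $\eta_1,\eta_2,\ldots>0$ successively so that
$$N_k:=\eta_k+\frac{\|q_k\|^2}{\eta_k}\ \text{ is an integer},\qquad\eta_{k+1}\le\frac{\eta_k}8\min\{\gamma_k,\|q_{k+1}\|\}.$$
This is possible because $\eta+\|q_k\|^2/\eta$ is continuous in $\eta>0$ and tends to infinity as $\eta\downarrow0$. Since $\eta_{k+1}\le\eta_k/4$, we have $h_k:=\sum_{j\ge k}\eta_j\le2\eta_k\to0$.

In $Y=\mathbb R\times L^2(\mathbb R)$, let $c=(1,0)$ and $x_k=(h_k,p_k)$. Let $D$ be the closed convex hull of the points $x_k$, which is bounded. Put
$$\nu_k=N_kc+x_{k+1}-x_k=\big(\|q_k\|^2/\eta_k,\ q_k\big).$$
We claim that, for all $m\ge1$,
$$\langle\nu_k,x_m-x_{k+1}\rangle=\frac{\|q_k\|^2}{\eta_k}(h_m-h_{k+1})+\langle q_k,p_m-p_{k+1}\rangle\ge0 .$$
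There are three cases.

- If $m=k$ or $m=k+1$, the expression is zero.
- If $m<k$, then $h_m-h_{k+1}\ge\eta_{k-1}\ge8\eta_k/\|q_k\|$. The expression is at least $8\|q_k\|-2\|q_k\|$.
- If $m\ge k+2$, the first term is at least $-8\eta_{k+1}/\eta_k\ge-\gamma_k$. The second is at least $\gamma_k$ by (14).

Thus every point of the segment $[x_k,x_{k+1}]$ minimizes $\langle\nu_k,\cdot\rangle$ on $D$.

Divide the $k$-th segment into $N_k$ equal parts, for each $k$. List the division points in order, including each endpoint once, as $y_0=x_1,y_1,y_2,\dots$. If $y_n$ and $y_{n+1}$ are consecutive points of the $k$-th segment, then $y_n-c-y_{n+1}=-\nu_k/N_k$. Hence
$$\langle y_n-c-y_{n+1},y-y_{n+1}\rangle\le0\quad\text{for all }y\in D,\ n\ge0. \tag{15}$$

*Step 3: the Bregman function.* For $y=(h,p)\in Y$ and $\varepsilon\in(0,1)$, define
$$g(y)=\varepsilon e^{-\|y\|^2}\int_{\mathbb R}p(t)^2\cos t\,dt .$$
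The integral is a bounded quadratic form in $y$. So $g$ is smooth, $|g|\le\varepsilon$, and its first two derivatives are bounded on $Y$ by a constant times $\varepsilon$. By (13),
$$g(x_k)=\varepsilon\rho_k^2\,e^{-h_k^2-\rho_k^2-1/16}\cos s_k .$$
The factor in front of $\cos s_k$ has a positive limit. Since $s_k\to\infty$ and $s_{k+1}-s_k\to0$, both $1$ and $-1$ are cluster points of $\cos s_k$. Therefore $g(y_n)$ does not converge.

On $H=\mathbb R\times Y$, put
$$\varphi(r,y)=\tfrac12r^2+\tfrac12\|y\|^2+g(y)\sin r .$$
Fix $\varepsilon$ so small that $\frac12I\le\nabla^2\varphi\le2I$ everywhere, and let $f=\varphi^*$. We use the standard duality that a continuous convex function has a $\beta$-Lipschitz gradient exactly when its conjugate is $1/\beta$-strongly convex [22, Theorem 18.15]. It shows that the finite function $f$ is $\frac12$-strongly convex and that $\nabla f=(\nabla\varphi)^{-1}$ is $2$-Lipschitz. As $\nabla\varphi(0,y)=(g(y),y)$, the points $z_n=(g(y_n),y_n)$ satisfy
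$$\nabla f(z_n)=(0,y_n).$$

*Step 4: the iterates.* Let $C=[-1,1]\times D$, and let $A$ have the constant value $(0,c)/\lambda$. By (4) and (15),
$$z_{n+1}=\Pi_C\big(\nabla f^*(\nabla f(z_n)-(0,c))\big).$$
Start from $a_0=b_0=z_0$. Then $a_1=z_1$ and $b_1=z_2$. Since $Ab_n=Ab_{n-1}$, the definition of $T_n$ and (4) give $a_{n+1}=b_n$ for $n\ge1$. By induction, $a_n=z_n$ and $b_n=z_{n+1}$ for all $n\ge1$. The first coordinate $g(y_n)$ of $z_n$ does not converge, so neither sequence converges weakly. $\square$

In this example $a_{n+1}\ne a_n$ and $Ab_n\ne0$ for all $n$, so the stopping test of [8] is never met.

## 5. Conclusions

Under Assumption 1, one inequality evaluated at two points and one test point on a segment show that both methods have bounded iterates whose weak cluster points solve (1). This holds for $\lambda<\sigma/(2L)$ and $\alpha<\sigma/2$, respectively. The iterates converge weakly when $\nabla f$ is weakly sequentially continuous, which is exactly when the Opial-type inequality used in [8] is valid. Without this condition, weak convergence can fail.
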